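# Randomized neural networks with two hidden layers solve high-dimensional PDEs with symmetric data at a dimension-free superalgebraic rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat equation, the Black–Scholes model with unequal volatilities and the multi-asset Heston model, with independent assets and an arbitrary square-integrable symmetric payoff. We prove that a tanh network with two random hidden layers and $N$ trained weights approximates the solution at positive times, in every Sobolev norm, with error $\exp(-c(\ln N)^{1+1/p})$, where $p\le 3$. The constants and the law of the random weights do not depend on the dimension. Least squares learns the whole solution from $\varepsilon^{-2-o(1)}$ simulated payoffs. In contrast, for fixed small $\varepsilon$ and large dimension $d$, networks with one hidden layer need width $d^{\Theta(\ln(1/\varepsilon))}$, even if all their weights are trained.

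## 1. Introduction

Kolmogorov equations describe expectations of diffusion processes. In option pricing their dimension grows with the number of assets, which rules out grid-based methods. Deep neural networks of polynomial size can approximate their solutions [10], but such existence results do not guarantee that training finds a good network. In a *randomized neural network* (RaNN), or extreme learning machine [13], the hidden weights are drawn once and frozen, so that training is a linear least-squares problem.

De Ryck, Mishra, Shang and Wang [4] used RaNNs to solve the heat equation, the Black–Scholes model and the Heston model in up to 100 dimensions. They also proved the rates $N^{-1/4}$ in $H^1$ and almost $N^{-1/10}$ in $H^2$ for networks of width $N$. Their constants involve Fourier integrals or high-order Sobolev norms over $\mathbb R^d$, which are not estimated for these three problems.

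Other results also leave open whether a RaNN overcomes the curse of dimensionality for these problems. The rate $N^{-1/2}$ of Gonon [9] for Black–Scholes type equations requires enough diffusion and carries the $L^1(\mathbb R^d)$-norm of the payoff. Monte Carlo type rates in Sobolev norms are proved in [17, 20]. The optimal Sobolev rates of [7] and the spectral rates of [19] concern a fixed dimension. Elbrächter, Grohs, Jentzen and Schwab [5] reach every algebraic order, in the uniform norm and with size polynomial in $d$, but they use a deep network built by hand for the maximum option.

The three test problems of [4] share a structure that their analysis does not use. The dynamics consist of independent blocks, and the *payoff* is invariant under permutations of the blocks. The *solution* need not be invariant, since the volatilities in [4] are all different. We show that this structure removes the dimension from the problem, provided that the network has a second hidden layer. Our contributions are as follows.

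- In Theorem 3.4 we prove that a RaNN with two hidden layers, shared weights and uniformly distributed parameters reaches accuracy $\varepsilon$ in any $H^r$-norm with
$$N=\exp\big(C(\ln 1/\varepsilon)^{p/(p+1)}\big)=\varepsilon^{-o(1)}$$
trained weights. Here $p$ counts the state variables and model parameters of one block, and $C$ does not depend on $d$. No smoothness of the payoff is needed, and one draw of the weights serves all dimensions and all symmetric payoffs.
- In Corollary 3.5 we show that least squares learns the solution on the whole domain at nearly the Monte Carlo rate for a single value.
- In Theorem 3.7 we determine the order of the logarithm of the width needed with one hidden layer, the architecture of [4]. This width is not polynomial in $d$ and $1/\varepsilon$, even for symmetric payoffs, trained and unbounded weights, and arbitrary continuous activations.
- In Section 4 we verify our hypotheses for the three models. For the heat equation we also show that the exponent of $\ln N$ in our rate is optimal.

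Symmetry has been exploited before when the target function itself is symmetric [1, 8, 16, 21]. In particular, Bachmayr, Dusson, Ortner and Thomas [1] obtain a rate of the same form as ours for symmetric polynomials. They either assume exponential convergence in the degree with dimension-independent constants, or take the degree at least proportional to the dimension. Here such convergence is proved, for solutions that are not symmetric. The main tool is Lemma 3.1, an operator version of an estimate of Han and Niles-Weed [12] for permutation mixtures. Our lower bound uses a rank test of the kind used by Zhu and Ren [23].

## 2. Preliminaries

We introduce the equations (Section 2.1), the networks (Section 2.2) and the training procedure (Section 2.3).

### 2.1. Kolmogorov equations with independent blocks

Consider
$$\partial_tu=\mathcal Lu:=\sum_{i=1}^d\mathcal L_{\theta_i}u,\qquad u(\cdot,0)=\psi, \tag{2.1}$$
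where $\mathcal L_{\theta_i}$ generates a diffusion in the block $x_i\in\mathbb R^q$, and $\theta_1,\dots,\theta_d$ are arbitrary deterministic parameters. After an affine rescaling, the region of interest is given by $x_i\in Q:=[-1,1]^q$ and $z_i:=(x_i,\theta_i)\in Z:=[-1,1]^p$. If there are no parameters, so that $p=q$, we call the blocks *identical*.

Fix $t>0$ and let $P_z$ be the law at time $t$ of a block with initial state and parameter $z$. The Feynman–Kac solution is
$$u(x)=\int\psi(y_1,\dots,y_d)\,P_{z_1}(dy_1)\cdots P_{z_d}(dy_d),\qquad x\in Q^d. \tag{2.2}$$
The payoff $\psi$ is *symmetric* if it is invariant under permutations of $y_1,\dots,y_d$.

Let $\mu$ denote the uniform probability measure on $Q$ or on a power of $Q$. We set $\|f\|_{H^r}^2=\sum_{j\le r}\int|\nabla^jf|^2d\mu$, where $|\nabla^jf|$ is the Euclidean norm of the full tensor of derivatives. Further, let
$$\bar\mu=\frac1d\sum_{i=1}^d\mu\otimes\delta_{\theta_i},\qquad \bar P=\int P_z\,\bar\mu(dz),\qquad \|\psi\|=\|\psi\|_{L^2(\bar P^{\otimes d})}\le\sup|\psi|.$$
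Write $H=L^2(\bar P)$, and $H_0$ for its subspace of functions with mean zero. The operator $Tf(z)=\int f\,dP_z$ is a contraction from $H$ to $L^2(\bar\mu)$. Our only hypothesis concerns a single block.

**Assumption 2.1.** There is $\Lambda\ge2$ with the following properties.

(a) There is a probability measure $\nu$ such that $P_z\ge\Lambda^{-1}\nu$ for all $z\in Z$.

(b) For every $n\ge0$ there are real functions $k_{n,\alpha}\in H$, $|\alpha|\le n$, with $\sum_\alpha\|k_{n,\alpha}\|_H\le\Lambda^{n+1}$, such that $S_nf(z)=\sum_\alpha\langle f,k_{n,\alpha}\rangle z^\alpha$ satisfies the Hilbert–Schmidt bound $\|T-S_n\|_{\rm HS}\le\Lambda e^{-n/\Lambda}$.

Section 4 verifies this with $\Lambda$ independent of $d$ and of the $\theta_i$. Unless stated otherwise, $c,C>0$ depend only on $p$ and $\Lambda$, and $C_r$ may also depend on $r$.

### 2.2. Randomized neural networks

Let $\sigma=\tanh$, and let $\sigma_L$ be its Taylor polynomial of degree $L$ at $0$. The function $\sigma$ is odd and satisfies
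$$\sup_{\mathbb R}|\sigma^{(n)}|\le Cn!\quad\text{for all }n,\qquad 1\le|\sigma^{(n)}(0)|\le n!\quad\text{for odd }n. \tag{2.3}$$
A RaNN with one hidden layer has the form
$$x\mapsto\sum_{n=1}^NW_n\,\sigma(A_n\cdot x+B_n). \tag{2.4}$$
To define the second architecture, we associate with $g:Z\to\mathbb R$ the *pooled variable*
$$\xi(g)(x)=\frac1{\sqrt d}\sum_{i=1}^d\Big(g(z_i)-\int g\,d\bar\mu\Big),$$
and we set
$$U_W(x)=\sum_{n=1}^NW_n\,\sigma\Big(\sum_{j=1}^JA'_{nj}\,\xi(\phi_j)(x)+B'_n\Big),\qquad \phi_j(z)=\sigma(A_j\cdot z+B_j). \tag{2.5}$$
This is a feedforward network with hidden layers of $dJ$ and $N$ neurons, whose weights are shared as in DeepSets [22]. The parameters $\theta_i$ and the centring only affect the biases.

In both architectures, all entries of $A,B,A',B'$ are independent and uniform on $[-\delta,\delta]$. Only $W$ is trained.

### 2.3. Extreme learning machines

Draw $n$ independent pairs $(x^k,y^k)$, where $x^k\sim\mu$ and $y^k$ is the state at time $t$ of one path started at $x^k$. The extreme learning machine chooses
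$$\widehat W\in\operatorname*{argmin}_W\sum_{k=1}^n|U_W(x^k)-\psi(y^k)|^2. \tag{2.6}$$
No values of $u$ are needed.

## 3. Approximation results in Sobolev norms

We first approximate $u$ by a polynomial in a few pooled variables. We then show that the random features in (2.5) reproduce such polynomials. Finally we treat networks with one hidden layer.

### 3.1. Approximation by polynomials in pooled variables

In this subsection the Hilbert spaces are complex. Let $R:H_0\to L^2(\bar\mu)$ be a Hilbert–Schmidt operator, and put $R_if=(Rf)(\cdot,\theta_i)$. For a symmetric $\varphi\in H_0^{\otimes m}$ define
$$\Gamma_m(R)\varphi=\sum_{i_1<\dots<i_m}\big((R_{i_1}\otimes\cdots\otimes R_{i_m})\varphi\big)(x_{i_1},\dots,x_{i_m}).$$
When the blocks differ, the $\binom dm$ terms are not orthogonal. The next lemma shows that they nevertheless cancel almost as well as orthogonal terms. Its proof adapts the bound for centred elementary symmetric polynomials in [12].

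**Lemma 3.1.** *Suppose that $\int Rf\,d\bar\mu=0$ for all $f\in H_0$. Let $\lambda_j$ be the eigenvalues of $R^*R$, and let $\mathsf h_m=\sum_{j_1\le\dots\le j_m}\lambda_{j_1}\cdots\lambda_{j_m}$. Then, for $1\le m\le d$,*
$$\|\Gamma_m(R)\varphi\|_{L^2(\mu)}^2\le3\sqrt m\,\mathsf h_m\binom dm\|\varphi\|^2.$$

*Proof.* Let $(e_j)$ be an orthonormal eigenbasis of $R^*R$. By density we may assume that $\varphi$ involves only $e_1,\dots,e_n$. Put $\zeta=\sum_{j\le n}\zeta_je_j$, where the $\zeta_j$ are independent standard complex Gaussians. Wick's formula gives
$$\mathbb E\big[\langle\varphi,\zeta^{\otimes m}\rangle\zeta^{\otimes m}\big]=m!\,\varphi,\qquad \mathbb E|\langle\varphi,\zeta^{\otimes m}\rangle|^2=m!\,\|\varphi\|^2.$$
By the Cauchy–Schwarz inequality,
$$\|\Gamma_m(R)\varphi\|^2\le\frac{\|\varphi\|^2}{m!}\,\mathbb E\|\Gamma_m(R)\zeta^{\otimes m}\|^2. \tag{3.1}$$

The function $\Gamma_m(R)\zeta^{\otimes m}$ is the coefficient of $s^m$ in $\prod_i(1+sR_i\zeta(x_i))$. Put $a=\|R\zeta\|^2=\sum_{j\le n}\lambda_j|\zeta_j|^2$. For $s\in\mathbb C$, the independence of the $x_i$ and the AM–GM inequality give
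$$\Big\|\prod_i(1+sR_i\zeta(x_i))\Big\|^2=\prod_i\|1+sR_i\zeta\|^2\le\|1+sR\zeta\|_{L^2(\bar\mu)}^{2d}=(1+|s|^2a)^d.$$
The last equality uses that $R\zeta$ has mean zero. Cauchy's estimate, optimized over $|s|$, and Stirling's formula yield
$$\|\Gamma_m(R)\zeta^{\otimes m}\|^2\le\frac{d^d}{m^m(d-m)^{d-m}}\,a^m\le3\sqrt m\binom dma^m.$$
Since $\mathbb E|\zeta_j|^{2k}=k!$, we have $\mathbb Ea^m\le m!\,\mathsf h_m$. Inserting this into (3.1) proves the lemma. ∎

Introduce a formal variable $X_\alpha$ of *weight* $|\alpha|$ for each $\alpha\in\mathbb N_0^p\setminus\{0\}$. Let $\mathcal M_K$ be the set of monomials in these variables of total weight at most $K$, and let $V_K$ be its real span. For a formal polynomial $G$, we write $G(\xi)$ for the function obtained by substituting $\xi(z^\alpha)$ for $X_\alpha$.

As in [1, Theorem 3.8],
$$\dim V_K\le\exp\big(CK^{p/(p+1)}\big). \tag{3.2}$$
Indeed, for $s>0$,
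$$\ln\dim V_K\le sK-\sum_{\alpha\ne0}\ln(1-e^{-s|\alpha|})=sK+\sum_{j\ge1}\frac1j\sum_{\alpha\ne0}e^{-sj|\alpha|}\le sK+Cs^{-p},$$
and we take $s=K^{-1/(p+1)}$.

**Proposition 3.2.** *Let Assumption 2.1 hold, and let $\psi$ be real and symmetric with $\|\psi\|<\infty$. For every $K\ge1$ there is $G_K\in V_K$, with coefficients of $\ell^1$-norm at most $(CK)^K\|\psi\|$, such that for all $r\ge0$*
$$\|u-G_K(\xi)\|_{H^r}\le C_re^{-cK}\|\psi\|.$$
*Moreover, $\|u\|_{H^r}\le C_r\|\psi\|$.*

*Proof.* We normalize $\|\psi\|=1$.

**Step 1: decay in the interaction order.** The orthogonal splitting $H=\mathbb C\oplus H_0$ and the symmetry of $\psi$ give the Hoeffding decomposition
$$\psi=\sum_{m=0}^d\ \sum_{i_1<\dots<i_m}\psi_m(y_{i_1},\dots,y_{i_m}),\qquad\sum_m\binom dm\|\psi_m\|^2=1,$$
with symmetric $\psi_m\in H_0^{\otimes m}$. Since $\int P_{(x,\theta_i)}\,\mu(dx)\le d\cdot\bar P$, the map $\psi\mapsto u$ is bounded in $L^2$. It therefore equals $T_1\otimes\cdots\otimes T_d$, with which it agrees on product functions. As $T1=1$,
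$$u=\psi_0+\sum_{m=1}^d\Gamma_m(T)\psi_m.$$

Write $P_z=\kappa\nu+(1-\kappa)P_z'$ with $\kappa=1/\Lambda$ and probability measures $P'_z$. For $f\in H_0$ the function $Tf$ has mean zero, so
$$\|Tf\|^2\le\Big\|Tf-\kappa\int f\,d\nu\Big\|^2\le(1-\kappa)^2\iint|f|^2\,dP'_z\,d\bar\mu\le(1-\kappa)\|f\|^2.$$
Thus $R=T|_{H_0}$ has $\lambda_j\le1-\kappa$. Assumption 2.1(b) with $n=0$ gives $\sum_j\lambda_j\le4\Lambda^2$. Taking $s=(1-\kappa)^{-1/2}$, we find
$$\mathsf h_m\le s^{-m}\prod_j(1-s\lambda_j)^{-1}\le Cs^{-m}.$$
Lemma 3.1 now shows that
$$\|\Gamma_m(T)\psi_m\|\le Ce^{-cm}. \tag{3.3}$$

**Step 2: decay in the degree.** For $f\in H_0$ let $\widetilde S_nf=S_nf-\int S_nf\,d\bar\mu$. Then $\widetilde S_0=0$ and $\|T|_{H_0}-\widetilde S_n\|_{\rm HS}\le\Lambda e^{-n/\Lambda}$. Put
$$\Delta_n=\widetilde S_n-\widetilde S_{n-1},\qquad R(s)=\sum_{n\ge1}s^n\Delta_n.$$
The series converges for $|s|<e^{1/\Lambda}$, and $R(1)=T|_{H_0}$. On the circle $|s|=\rho:=e^{1/(2\Lambda)}$ we have $\|R(s)\|_{\rm HS}\le C$. Since $\mathsf h_m\le\|R\|_{\rm HS}^{2m}$, Lemma 3.1 and Cauchy's estimate give
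$$\Gamma_m(R(s))\psi_m=\sum_{n\ge m}s^nu_{m,n},\qquad\|u_{m,n}\|\le C^m\rho^{-n}.$$
Each $u_{m,n}$ is a polynomial in $x$ of total degree at most $n$. For $K\ge0$ define
$$u_K=\psi_0+\sum_{1\le m\le\min(d,\eta K)}\ \sum_{n\le K}u_{m,n}.$$
If $\eta>0$ is a sufficiently small constant, then (3.3) yields
$$\|u-u_K\|_{L^2}\le Ce^{-c\eta K}+C^{\eta K+1}\rho^{-K}\le Ce^{-c'K}. \tag{3.4}$$

**Step 3: passage to pooled variables.** Let $g_\alpha=z^\alpha-\int z^\alpha d\bar\mu$. With $k_{n-1,\alpha}=0$ for $|\alpha|=n$, we have
$$\Delta_nf=\sum_{1\le|\alpha|\le n}\langle f,k_{n,\alpha}-k_{n-1,\alpha}\rangle\, g_\alpha.$$
As $\psi_m$ is symmetric, the sum defining $\Gamma_m$ equals $1/m!$ times the sum over all tuples of distinct indices. Hence $u_{m,n}$ is a linear combination of the functions
$$E=d^{-m/2}\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{l=1}^mg_{\alpha_l}(z_{i_l}),\qquad\sum_l|\alpha_l|\le n.$$
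There are at most $2^n$ compositions of $n$, and $d^{m/2}\|\psi_m\|\le m^{m/2}\le m!$. The coefficients of this combination therefore have $\ell^1$-norm at most
$$\frac{d^{m/2}\|\psi_m\|}{m!}\,2^n\,2^m\Lambda^{n+m}\le C^n.$$

Inclusion–exclusion over the set partitions $\pi$ of $\{1,\dots,m\}$ gives, with $g_B=\prod_{l\in B}g_{\alpha_l}$,
$$E=\sum_\pi\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!\,\Big(d^{(1-|B|)/2}\,\xi(g_B)+d^{1-|B|/2}\int g_B\,d\bar\mu\Big).$$
The integral vanishes when $|B|=1$, so no positive power of $d$ occurs. The monomial coefficients of $g_B$ have $\ell^1$-norm at most $2^{|B|}$, and $\sum_\pi\prod_B(|B|-1)!=m!$. Thus $E=G(\xi)$ for some $G\in V_n$ with coefficients of $\ell^1$-norm at most $4^mm!$. Summing over $m\le n\le K$, we obtain $u_K=G_K(\xi)$ with the stated coefficient bound.

**Step 4: Sobolev norms.** Let $f$ be a polynomial of total degree at most $K$ on $Q^d$, and let $\mathbb E_l$ denote averaging over the $l$-th scalar coordinate. The one-dimensional $L^2$ Markov inequality gives $\|\partial_lf\|\le CK^2\|f-\mathbb E_lf\|$. Each term in the Legendre expansion of $f$ involves at most $K$ coordinates, so $\sum_l\|f-\mathbb E_lf\|^2\le K\|f\|^2$.

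Hence $\|\nabla f\|\le CK^{5/2}\|f\|$, independently of $d$. Iterating this bound and using (3.4), we get
$$\|u_{K+1}-u_K\|_{H^r}\le C_r(K+1)^{5r/2}e^{-c'K}.$$
Both Sobolev estimates follow by summation, since $u_0=\psi_0$ and $|\psi_0|\le1$. ∎

### 3.2. Approximation by randomized neural networks with uniformly distributed weights

Derivatives of a neuron with respect to its weights produce monomials, as in [18]. The next lemma recovers these derivatives from random weights. Part (i) uses a sample compression argument in the spirit of [15].

**Lemma 3.3.** *Let $\Phi$ be a polynomial map of degree at most $L$ from $\mathbb R^n$ to a real vector space of dimension $D$. Let $\omega_1,\dots,\omega_N$ be independent and uniform on $[-1,1]^n$. Define*
$$[v]=\inf\Big\{\|w\|_1:\ v=\sum_kw_k\Phi(\omega_k)\Big\},\qquad M=\sup_{\omega\in[-1,1]^n}[\Phi(\omega)].$$

*(i) If $N\ge10D$, then $M\le D(8n)^L$ with probability at least $1-e^{-N/4}$.*

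*(ii) With $\kappa=(4nL^2)^n$, we have $M\le2$ with probability at least $1-\kappa e^{-N/\kappa}$.*

*(iii) For all directions $v_1,\dots,v_j\in\mathbb R^n$, we have $[\partial_{v_1}\cdots\partial_{v_j}\Phi(0)]\le ML^{2j}\prod_l\|v_l\|_1$.*

*Proof.* By duality, $[v]$ is the supremum of $\ell(v)$ over the linear functionals $\ell$ with $|\ell(\Phi(\omega_k))|\le1$ for all $k$. It therefore suffices to estimate the scalar polynomials $f=\ell\circ\Phi$.

Markov's inequality on the cube reads $\sup|\partial_vf|\le L^2\|v\|_1\sup|f|$. This proves (iii).

For (ii), divide the cube into $\kappa$ cubes of side $1/(2nL^2)$. With the stated probability each of them contains a sample. Markov's inequality then gives $\sup|f|\le1+\frac12\sup|f|$.

For (i), let $I$ be a set of $D$ indices. Let $E_I$ be the set of $\omega$ in the cube for which $\Phi(\omega)=\sum_{k\in I}w_k\Phi(\omega_k)$ for some $w$ with $\|w\|_\infty\le1$. Some $E_I$ contains all the samples. To see this, choose among the $\Phi(\omega_k)$ a basis of their span with maximal volume and apply Cramer's rule.

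The probability that some $E_I$ of relative volume less than $1/2$ contains all the samples is at most
$$\binom ND2^{D-N}\le(2eN/D)^D\,2^{-N}\le e^{-N/4}.$$
Outside this event, $|f|\le D$ on a set of relative volume at least $1/2$. The Brudnyi–Ganzburg inequality [3] states that $\sup|f|\le(4n/\vartheta)^L\sup_E|f|$ if $E$ has relative volume $\vartheta$ in the cube. This gives (i). ∎

We now prove the main result.

**Theorem 3.4.** *Let Assumption 2.1 hold. Let $N\ge3$, $J\ge(\ln N)^{4p+8}$ and $0<\delta\le J^{-3}$, and set*
$$\varepsilon_N=\exp\big(-c(\ln N)^{1+1/p}\big).$$
*With probability at least $1-C\varepsilon_N$, the network (2.5) has the following property. For every $r\ge0$ and every symmetric $\psi$ with $\|\psi\|<\infty$, there is $W\in\mathbb R^N$ such that*
$$\|u-U_W\|_{H^r}\le C_r\,\varepsilon_N\|\psi\|,\qquad\|W\|_1\le\delta^{-(\ln N)^{1+1/p}}\|\psi\|.$$
*The constants depend only on $p$ and $\Lambda$, and $C_r$ also on $r$. The event does not depend on $d$, on the parameters $\theta_i$ or on the kernel $P$.*

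*Proof.* Let $\|\psi\|=1$. We may assume that $N$ is large in terms of $p,\Lambda,r$, since otherwise $W=0$ suffices by Proposition 3.2. Put
$$L=\lfloor c_0(\ln N)^{1+1/p}\rfloor,\qquad K=\lfloor L/20\rfloor,\qquad\Theta=2L^2/\delta.$$
By (3.2), we can choose $c_0=c_0(p)\le1$ so that $10\dim V_L\le N$. Note that $J\ge L^{2p+4}\ge L^6$. We write the hidden weights as $\delta$ times weights $a,b,a',b'$ that are uniform on $[-1,1]$.

**Step 1: the first layer.** Let $\pi_j(z)=\sigma_L(\delta(a_j\cdot z+b_j))$. Apply Lemma 3.3(ii), with $J$ samples, to the map $\Phi_1(a,b)=\sigma_L(\delta(a\cdot z+b))$, whose values are polynomials in $z$. Since $J/\kappa\ge cL^2$, we have $M\le2$ with probability at least $1-e^{-L}$.

For $1\le|\alpha|\le K$, choose $\iota\in\{0,1\}$ so that $n=|\alpha|+\iota$ is odd. Then
$$\partial_a^\alpha\partial_b^\iota\Phi_1(0)=\sigma^{(n)}(0)\,\delta^nz^\alpha. \tag{3.5}$$
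By (2.3) and Lemma 3.3(iii), $z^\alpha=\sum_jv_{\alpha j}\pi_j$ for some $v_\alpha\in\mathbb R^J$ with $\|v_\alpha\|_1\le\Theta^{2|\alpha|}$.

Let $\ell_j$ be the linear form obtained from $\pi_j$ by deleting the constant term and replacing each $z^\beta$ by $X_\beta$. Then
$$\ell_j(\xi)=\xi(\pi_j),\qquad v_\alpha\cdot\ell=X_\alpha.$$

**Step 2: the second layer.** Condition on the first layer. For $\omega=(a',b')\in[-1,1]^{J+1}$, let $\Phi(\omega)\in V_L$ be the formal polynomial $\sigma_L(\delta(a'\cdot\ell+b'))$ with all monomials of weight greater than $L$ deleted. By Lemma 3.3(i) and (3.2), the map $\Phi$ has $M\le(CJ)^L$ with probability at least $1-e^{-N/4}$.

The events in Steps 1 and 2 involve only $p,N,J,\delta$. We work on their intersection.

For $X_{\alpha_1}\cdots X_{\alpha_m}\in\mathcal M_K$, choose $\iota\in\{0,1\}$ so that $n=m+\iota$ is odd. Differentiating with respect to $a'$ in the directions $v_{\alpha_l}$ gives
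$$\partial_{v_{\alpha_1}}\cdots\partial_{v_{\alpha_m}}\partial_{b'}^\iota\Phi(0)=\sigma^{(n)}(0)\,\delta^nX_{\alpha_1}\cdots X_{\alpha_m}.$$
Lemma 3.3(iii) yields $[X_{\alpha_1}\cdots X_{\alpha_m}]\le(CJ)^L\Theta^{3K+1}$. The polynomial of Proposition 3.2 can therefore be written as
$$G_K=\sum_{n=1}^NW_n\Phi(\omega_n),\qquad\|W\|_1\le(CK)^K(CJ)^L\Theta^{3K+1}\le\big(CJ\sqrt L\,\delta^{-1/5}\big)^L, \tag{3.6}$$
where $\omega_n$ is the rescaled weight vector of the $n$-th neuron in the second layer.

**Step 3: the remainder.** Fix $\omega$ and define
$$f=\delta\Big(\sum_ja'_j\,\xi(\phi_j)+b'\Big),\qquad\tilde f=\delta\Big(\sum_ja'_j\,\xi(\pi_j)+b'\Big).$$
We claim that
$$\|\sigma(f)-\Phi(\omega)(\xi)\|_{H^r}\le\big(C_r\delta J\sqrt L\big)^L. \tag{3.7}$$

*Step 3a: preparation.* Define the pointwise quantity $|g|_r=\sum_{j\le r}|\nabla^jg|/j!$, and let $\|g\|_*$ be its $L^{2L+2}(\mu)$-norm. Leibniz' rule gives $|g_1g_2|_r\le|g_1|_r|g_2|_r$. Hence, by Hölder's inequality,
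$$\|g_1\cdots g_k\|_{H^r}\le r!\,\|g_1\|_*\cdots\|g_k\|_*\qquad\text{for }k\le L+1. \tag{3.8}$$

A pooled variable is a normalized sum of independent centred bounded variables. For $j\ge1$ it satisfies $|\nabla^j\xi(g)|^2=\frac1d\sum_i|\nabla_x^jg(z_i)|^2$. Together with Hoeffding's inequality, this gives
$$\|\xi(g)\|_*\le C_r\sqrt L\,\|g\|_{C^r(Z)}. \tag{3.9}$$

Let $\varrho=\sigma-\sigma_L$. By (2.3), $|\varrho^{(j)}(s)|/j!\le C\binom{L+1}j|s|^{L+1-j}$ for real $s$ and $j\le r\le L$. The chain rule and the binomial theorem then show that
$$|\varrho(g)|_r\le\sum_{j\le r}\frac{|\varrho^{(j)}(g)|}{j!}\big(|g|_r-|g|\big)^j\le C|g|_r^{L+1}. \tag{3.10}$$

*Step 3b: the Taylor errors.* The pointwise bounds above, used on $Z$, give $\|\pi_j\|_{C^r}\le C_r$ and $\|\phi_j-\pi_j\|_{C^r}\le C_r(C\delta)^{L+1}$. Put $\beta=C_r\delta J\sqrt L$ with a large constant, so that $\beta\le1/2$ for large $N$. By (3.9),
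$$\|f\|_*\le\beta,\qquad\|\tilde f\|_*\le\beta,\qquad\|f-\tilde f\|_*\le\beta^{L+1}.$$
Using (3.8) and (3.10), we obtain
$$\|\sigma(f)-\sigma_L(\tilde f)\|_{H^r}\le\|\varrho(f)\|_{H^r}+\sum_{n=1}^L\|f^n-\tilde f^n\|_{H^r}\le C_r\beta^{L+1}.$$

*Step 3c: the deleted monomials.* Put $\lambda=1/(4p\delta)$. Consider the $\ell^1$-norm on formal polynomials in which a coefficient of weight $w$ is multiplied by $\lambda^w$. This norm is submultiplicative.

Since $\delta(p\lambda+1)\le1/2$, each $\ell_j$ has norm at most $1$. Since $\delta(J+1)\le1/2$, so does $\sigma_L(\delta(a'\cdot\ell+b'))$.

Every monomial of the latter polynomial has at most $L$ factors, and $\|z^\alpha\|_{C^r}\le C_r2^{|\alpha|}$. By (3.8) and (3.9), such a monomial of weight $w$, evaluated at $\xi$, has $H^r$-norm at most $(C_r\sqrt L)^L2^w$. Summing over the deleted monomials gives
$$\|\sigma_L(\tilde f)-\Phi(\omega)(\xi)\|_{H^r}\le(C_r\sqrt L)^L(2/\lambda)^L.$$
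This proves (3.7).

**Step 4: total error.** By (3.6), (3.7), $L\le J^{1/6}$ and $\delta\le J^{-3}$,
$$\|U_W-G_K(\xi)\|_{H^r}\le\big(C_rJ^2L\,\delta^{4/5}\big)^L\le\big(C_rJ^{-7/30}\big)^L\le e^{-L}.$$
Proposition 3.2 gives $\|u-G_K(\xi)\|_{H^r}\le C_re^{-cK}$, and (3.6) implies $\|W\|_1\le\delta^{-L}$. The probability of failure is at most $e^{-L}+e^{-N/4}$. The theorem follows from the choice of $L$. ∎

The approximation result carries over to the trained network.

**Corollary 3.5.** *In the setting of Theorem 3.4, suppose that $\|\psi\|\le B$ and that $\int\psi^2\,dP_{z_1}\cdots dP_{z_d}\le B^2$ for all $x\in Q^d$. Let $\widehat U$ be the network trained by (2.6) on $n\ge2$ samples and clipped to $[-B,B]$. Then*
$$\mathbb E\|u-\widehat U\|_{L^2}^2\le CB^2\Big(\frac{N\ln n}n+\varepsilon_N\Big).$$
*In particular, $N=\lceil\exp(C(\ln n)^{p/(p+1)})\rceil$ gives a root mean square error of at most $Bn^{-1/2+o(1)}$, uniformly in $d$.*

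*Proof.* Condition on the hidden weights. The regression function $u$ is bounded by $B$, and the conditional variance is bounded by $B^2$. Under these conditions, [11, Theorem 11.3] bounds the mean square error of clipped least squares over an $N$-dimensional space by
$$CB^2\,\frac{N(1+\ln n)}n+8\inf_W\|u-U_W\|_{L^2}^2.$$
We apply Theorem 3.4 on its event and take $W=0$ on the complement. ∎

With the smallest admissible $J$, assembling and solving (2.6) takes $d\,n^{1+o(1)}$ operations in exact arithmetic. In addition one needs the $n$ simulated payoffs and, for the centring, $dJ$ integrals over the $q$-dimensional cube $Q$.

**Remark 3.6 (PDE residual).** Suppose that Assumption 2.1 holds uniformly for $t\in[t_0,t_1]$, that the coefficients of $\mathcal L_\theta$ are smooth on $Z$, and that $\psi$ is symmetric with $|\psi|\le1$. The same features then serve all these times. We apply Theorem 3.4 on a time grid of step $h\asymp\sqrt{\varepsilon_N}/d$ and interpolate $W$ linearly.

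Since $\|\mathcal Lf\|_{H^r}\le C_rd\|f\|_{H^{r+2}}$, Proposition 3.2 gives $\|\partial_t^2u\|_{H^2}\le Cd^2$. Hence, for almost every $t\in[t_0,t_1]$,
$$\|(\partial_t-\mathcal L)U_{W(t)}\|_{L^2}\le C(\varepsilon_N/h+hd^2)+Cd(\varepsilon_N+h^2d^2)\le Cd\sqrt{\varepsilon_N},$$
where $C$ also depends on the coefficients and on the time interval. A residual of size $\varepsilon$ thus requires only $N=(d/\varepsilon)^{o(1)}$.

### 3.3. Networks with one hidden layer

We now show that the second hidden layer is necessary. In this subsection the constants may depend on the kernel $P$, but not on $d$.

**Theorem 3.7.** *Let the blocks be identical and let Assumption 2.1 hold. Suppose that there is a real function $h$ with $|h|\le1$ such that $Th\in C^2(Q)$ and $\partial_1^2Th\not\equiv0$.*

*(a) For $1\le k\le cd$ there is a symmetric $\psi$ with $|\psi|\le1$ such that*
$$\Big\|u-\sum_{j=1}^Ng_j(a_j\cdot x)\Big\|_{L^2}\ge e^{-Ck}$$
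*for all $N\le(cd/k)^k$, all $a_j\in\mathbb R^{qd}$ and all continuous $g_j:\mathbb R\to\mathbb R$.*

*(b) Let $k\ge1$, $L=2k+1$, $N\ge10\binom{qd+L}L$ and $0<\delta\le(qd+L)^{-10}$. With probability at least $1-e^{-N/4}$, the RaNN (2.4) can approximate $u$ in $L^2$ to within $Ce^{-ck}\|\psi\|$ for every $\psi$, symmetric or not.*

Consequently, for $e^{-cd}\le\varepsilon\le c$, the width needed to reach error $\varepsilon$ for all payoffs with $|\psi|\le1$ satisfies
$$\ln N\asymp\ln\frac1\varepsilon\cdot\ln\frac d{\ln(1/\varepsilon)}.$$
This holds whether the hidden layer is random or trained, and whether or not the payoffs are required to be symmetric.

*Proof.* Steps 1–3 prove (a), and Step 4 proves (b).

**Step 1: the payoff.** Put $\tau=\sqrt{k/d}$. The complex payoff $\exp(\mathrm i\tau\sum_ih(y_i))$ has the solution
$$v(x)=\prod_if(x_i),\qquad f=Te^{\mathrm i\tau h}=1+\mathrm i\tau Th+O(\tau^2).$$
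Moreover, $\operatorname{Re}f\ge\cos\tau\ge e^{-\tau^2}$.

Choose a smooth function $b$, compactly supported in the interior of $Q$, such that $w=b^4$ satisfies $\int w\,d\mu=1$ and $\gamma:=\int w\,\partial_1^2Th\,d\mu\ne0$. On a pair of blocks, let $\Omega=w\otimes w$, and let $\partial$ be the difference of the derivatives in the first coordinates of the two blocks.

With $m_j=\int f\,\partial_1^jw\,d\mu$, the integrals of $f\otimes f$ against $\Omega$, $\partial\Omega$ and $\partial^2\Omega$ are
$$m_0^2,\qquad0,\qquad2(m_0m_2-m_1^2)=2\mathrm i\gamma\tau+O(\tau^2). \tag{3.11}$$
We have $|m_0|\ge e^{-\tau^2}$. For $k\le cd$, the third integral has modulus at least $|\gamma|\tau$.

**Step 2: conditioning.** Group the blocks into $\lfloor d/2\rfloor$ pairs. On each pair write $\mu=\eta\,\Omega\mu+(1-\eta)\mu'$, where $\eta=1/\max\Omega$ and $\mu'$ is a probability measure. With probability at least $1/2$, at least $n:=\lfloor\eta\lfloor d/2\rfloor\rfloor$ pairs are drawn from $\Omega\mu$. If $c$ is small, the condition $1\le k\le cd$ ensures that $k\le n$ and $n\asymp d$.

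On this event, keep the first $n$ such pairs and condition on everything else. A ridge function $g(a\cdot x)$ remains a ridge function. The function $v$ becomes a multiple of $(f\otimes f)^{\otimes n}$, with a factor of modulus at least $e^{-\tau^2(d-2n)}$. It suffices to prove a lower bound in $L^2(\Omega^{\otimes n}\mu)$.

**Step 3: the rank test.** For $S\subset\{1,\dots,n\}$, let $\partial_S$ apply $\partial$ to each pair in $S$. Define the matrix
$$\mathbf M(F)=\Big(\int F\,\partial_S\partial_{S'}\Omega^{\otimes n}\,d\mu\Big)_{|S|=|S'|=k}.$$
It has three properties.

First, integration by parts shows that $\mathbf M$ of a smooth ridge function is a multiple of a matrix $(\beta_S\beta_{S'})$. Its rank is therefore at most one. Uniform approximation extends this to continuous ridge functions.

Second, by (3.11), $\mathbf M(v)$ is a multiple of the identity, with a factor of modulus at least $(|\gamma|\tau)^ke^{-k}$.

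Third,
$$\|\mathbf M(F)\|_{\rm HS}^2\le C^k\|F\|^2_{L^2(\Omega^{\otimes n}\mu)}.$$
To prove this, note that $1$, $\partial\Omega/\Omega$ and $\partial^2\Omega/\Omega$ lie in $L^2(\Omega\mu)$ because $w=b^4$. They are orthogonal, since the last two have mean zero and opposite parity under exchange of the blocks. Each entry of $\mathbf M(F)$ is the inner product of $F$ with a tensor product of these functions, of norm at most $C^k$. This tensor product determines $S\cap S'$ and $S\triangle S'$, so it occurs at most $4^k$ times. Bessel's inequality gives the bound.

Now let $N\le(n/4k)^k\le\frac14\binom nk$, and let $F$ be a complex linear combination of $2N$ ridge functions. The Eckart–Young theorem gives
$$C^k\|v-F\|^2\ge\|\mathbf M(v)-\mathbf M(F)\|_{\rm HS}^2\ge\frac12\binom nk(\gamma\tau)^{2k}e^{-2k}\ge\frac12\Big(\frac{\gamma^2n}{e^2d}\Big)^k.$$
By Step 2, $\|v-F\|_{L^2(\mu)}\ge e^{-Ck}$ for all such $F$ on $Q^d$. Hence (a) holds for the real or the imaginary part of the payoff.

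**Step 4: the upper bound.** Let $\psi=\sum_S\psi_S$ be the Hoeffding decomposition of a general payoff. For identical blocks and $R$ as in Lemma 3.1, the functions $(R^{\otimes m}\psi_S)(x_S)$ with $|S|=m$ are orthogonal. Their sum thus has norm at most $\|R\|^m\|\psi\|$.

With this bound in place of Lemma 3.1, Steps 1 and 2 of Proposition 3.2 give a polynomial $u_k$ of degree at most $k$ with $\|u-u_k\|\le Ce^{-ck}\|\psi\|$. Put $s=qd+L$. The Legendre expansion shows that the monomial coefficients of $u_k$ have $\ell^1$-norm at most $(Cs)^k\|\psi\|$.

Apply Lemma 3.3(i) and (iii) to $\Phi(a,b)=\sigma_L(\delta(a\cdot x+b))$. As in (3.5), we obtain $[x^\alpha]\le(8s^2)^L(s^2/\delta)^{k+1}$ for $|\alpha|\le k$. Replacing $\sigma_L$ by $\sigma$ changes each neuron by at most $C(\delta s)^{L+1}$. The resulting network therefore differs from $u_k$ by at most
$$C^ks^{9k+6}\delta^{k+1}\|\psi\|\le(C/s)^k\|\psi\|\le Ce^{-k}\|\psi\|.\qquad∎$$

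**Remark 3.8.** The symmetry of $\psi$ cannot be dropped from Theorem 3.4, whatever the architecture. In the setting of Theorem 3.7, put $h_0=(h-\int h\,d\bar P)/2$. The payoffs $\prod_{i\in S}h_0(y_i)$ with $|S|=k$ have orthogonal solutions of norm $\|Th_0\|^k\ge e^{-Ck}$. Consider any $N\le\frac12\binom dk$ random features drawn independently of the payoff. By Bessel's inequality, as in [2], one of these solutions has an expected squared error of at least half its squared norm.

## 4. Applications

We verify the hypotheses for the three models of [4]. The constants may depend on the fixed ranges of the states and parameters, and they are uniform for $t$ in compact subsets of $(0,\infty)$.

### 4.1. Heat equation

**Lemma 4.1.** *Let $P_z$ be the normal law on $\mathbb R$ with mean $m(z)$ and variance $s(z)^2>0$, where $m$ and $s$ are real-analytic near $Z$. Then Assumption 2.1 holds, with $\Lambda$ independent of $d$ and of $\theta_1,\dots,\theta_d$.*

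*Proof.* The density $\varrho_z(y)$ is holomorphic in $z$ on a fixed complex neighbourhood of $Z$, where $|\varrho_z(y)|\le Ce^{-cy^2}$. For $z\in Z$ we also have $\varrho_z(y)\ge ce^{-Cy^2}$. This proves (a), and the same lower bound holds for the density $\bar\varrho$ of $\bar P$.

Truncating the Chebyshev expansion in $z$ gives polynomials $\sum_{|\alpha|\le n}\pi_{n,\alpha}(y)z^\alpha$ that differ from $\varrho_z(y)$ by at most $Ce^{-cn}$ on $Z$ and satisfy $|\pi_{n,\alpha}|\le C^{n+1}$. Set
$$k_{n,\alpha}=\mathbf 1_{\{y^2\le\eta n\}}\,\pi_{n,\alpha}/\bar\varrho.$$
Then $\sum_\alpha\|k_{n,\alpha}\|_H\le C^{n+1}$. Since $\int\varrho_z^2\,d\bar\mu\le\bar\varrho\,\sup_z\varrho_z$,
$$\|T-S_n\|_{\rm HS}^2\le\int_{y^2\le\eta n}\frac{Ce^{-2cn}}{\bar\varrho(y)}\,dy+\int_{y^2>\eta n}\sup_{z\in Z}\varrho_z(y)\,dy.$$
For small $\eta>0$, both terms decay exponentially in $n$. ∎

For $\partial_tu=\Delta u$ we have $P_x=\mathcal N(x,2t)$ and $p=q=1$. Theorem 3.4 gives the rate $\exp(-c(\ln N)^2)$. Theorem 3.7 applies with $h=\cos$.

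**Remark 4.2 (optimality).** The exponent $2$ cannot be improved by any linear space. The operator $T$ maps the polynomials of degree at most $j$ onto themselves, with inverse $g\mapsto\mathbb E\,g(\cdot+\mathrm i\sqrt{2t}\,\zeta)$ for a standard normal $\zeta$. This inverse has norm at most $(Cj)^j$ for $j\ge1$. Hence the singular values $1=s_0\ge s_1\ge\cdots$ of $T$ satisfy $s_j\ge(Cj)^{-j}$.

Let $d\ge K$. Symmetrized products of singular functions, indexed by the integer partitions of $K$, are orthonormal payoffs. Their solutions are orthogonal and have norm at least $(CK)^{-K}$. For a suitable $K\asymp(\ln N)^2$ there are more than $N$ partitions, so some combination of these solutions is orthogonal to any given $N$-dimensional space. For $d\ge C(\ln N)^2$, every such space therefore has error at least $\exp(-C(\ln N)^2\ln\ln N)$ for some symmetric $\psi$ with $\|\psi\|=1$.

### 4.2. Black–Scholes equations

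Consider
$$\partial_tu=\sum_{i=1}^d\Big(\tfrac12\varsigma_i^2x_i^2\,\partial_i^2u+\beta_ix_i\,\partial_iu\Big).$$
Let the prices $x_i$ and the volatilities $\varsigma_i$ lie in fixed compact subintervals of $(0,\infty)$, and let the drifts $\beta_i$ lie in a fixed compact interval. The log-price at time $t$ is normal, with mean $\ln x_i+(\beta_i-\varsigma_i^2/2)t$ and variance $\varsigma_i^2t$.

Lemma 4.1 therefore applies with $p=3$, or with $p=2$ if the drift is common to all assets. This covers weighted baskets as well, since weights in a fixed compact subset of $(0,\infty)$ can be absorbed into the drifts.

**Example 4.3.** The experiment in [4] has $x\in[90,110]^d$, a common drift, distinct volatilities in $[0.1,0.6]$, and $\psi(y)=(\max_iy_i-100)_+$. For $s\ge1$ we have $\psi^2\le(\sum_iy_i^{2s})^{1/s}$. Jensen's inequality bounds both second moments in Corollary 3.5 by $d^{1/s}e^{Cs}$. Optimizing over $s$, we obtain for every $d\ge2$ and every choice of volatilities in this range
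$$\|u-U_W\|_{H^r}\le C_r\,e^{C\sqrt{\ln d}}\exp\big(-c(\ln N)^{3/2}\big).$$
The factor $e^{C\sqrt{\ln d}}$ only reflects the size of the payoff. It is absent for bounded payoffs and for options on the average price.

For identical assets, the operator $T$ maps $y^{\mathrm i}$ to a nonzero multiple of $x^{\mathrm i}$. Theorem 3.7 therefore applies with $h$ equal to the real or the imaginary part of $y^{\mathrm i}$.

### 4.3. Heston model

As in [4], each block consists of a price $s$ and a variance $v$, and all blocks have the generator
$$\alpha s\,\partial_s+\kappa(\bar v-v)\,\partial_v+\frac v2\big(s^2\partial_s^2+2\beta\rho s\,\partial_s\partial_v+\beta^2\partial_v^2\big),$$
where $\kappa>0$, $2\kappa\bar v>\beta^2>0$ and $|\rho|<1$. The process stays in $(0,\infty)^2$, where the diffusion matrix is positive definite. The following lemma thus applies on any compact rectangle in this quadrant, including the rectangle $[90,110]\times[0.02,0.2]$ used in [4].

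**Lemma 4.4.** *Let the blocks be identical. Suppose that each is a diffusion that stays in a domain $O\supset Q$, with real-analytic coefficients and a positive definite diffusion matrix on $O$. Then Assumption 2.1 holds, with $\Lambda$ independent of $d$.*

*Proof.* Let $Y^x$ be the diffusion started at $x$. For bounded continuous $f$, the function $F(x,t)=\mathbb Ef(Y_t^x)$ solves the one-block equation in $O\times(0,\infty)$. We use two classical interior estimates.

The parabolic Harnack inequality [14] gives $F(0,t/2)\le C\min_{x\in Q}F(x,t)$ for $f\ge0$. This is (a), with $\nu$ the law of $Y^0_{t/2}$.

Interior analyticity in space [6] gives $|\partial_x^\alpha F(x,t)|\le C^{|\alpha|+1}\alpha!\,\sup|f|$ on $Q$. Let $\ell_\alpha$ be the orthonormal Legendre polynomials on $Q$. The analyticity bound implies $|\langle Tf,\ell_\alpha\rangle|\le Ce^{-c|\alpha|}\sup|f|$, that is,
$$\|T^*\ell_\alpha\|_{L^1(\bar P)}\le Ce^{-c|\alpha|}.$$
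Since $T^*$ is a conditional expectation, we also have $\|T^*\ell_\alpha\|_\infty\le\|\ell_\alpha\|_\infty\le(2|\alpha|+1)^{q/2}$. Interpolating between these bounds gives $\|T^*\ell_\alpha\|_H\le Ce^{-c'|\alpha|}$.

Take $S_nf=\sum_{|\alpha|\le n}\langle f,T^*\ell_\alpha\rangle\ell_\alpha$. Then $\|T-S_n\|_{\rm HS}^2=\sum_{|\alpha|>n}\|T^*\ell_\alpha\|_H^2$ decays exponentially. The monomial coefficients of $\ell_\alpha$ have $\ell^1$-norm at most $C^{|\alpha|}$, which completes the proof of (b). ∎

Theorem 3.4 therefore holds for the Heston model with $p=q=2$. For the basket put of [4], and for every other symmetric payoff with a fixed bound, the error in $H^r$ is at most $C_r\exp(-c(\ln N)^{3/2})$ for any number of assets.

Theorem 3.7 applies too. The operator $T$ maps $s^{\mathrm i\omega}$ to $s^{\mathrm i\omega}\chi_\omega(v)$, and $\chi_\omega\not\equiv0$ for small $\omega\ne0$. We take for $h$ the real or the imaginary part of $s^{\mathrm i\omega}$.

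## 5. Conclusion

For the heat, Black–Scholes and Heston equations with symmetric payoffs, the architecture decides whether a randomized network overcomes the curse of dimensionality. With one hidden layer, the worst-case width is quasi-polynomial, and training that layer does not change the order of its logarithm. With two random hidden layers and shared weights, $\varepsilon^{-o(1)}$ trained weights suffice in every dimension, and they can be learned by linear least squares.

The results concern independent blocks, positive times and mean square Sobolev norms. Our bound on the output weights is independent of $d$ but large, and we have not analysed rounding errors. General correlations between the assets, and training with a physics-informed loss that includes a rough initial condition, remain open.

## References

[1] M. Bachmayr, G. Dusson, C. Ortner and J. Thomas. Polynomial approximation of symmetric functions. arXiv:2109.14771.

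[2] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

[3] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

[4] T. De Ryck, S. Mishra, Y. Shang and F. Wang. Approximation theory and applications of randomized neural networks for solving high-dimensional PDEs. arXiv:2501.12145.

[5] D. Elbrächter, P. Grohs, A. Jentzen and C. Schwab. DNN expression rate analysis of high-dimensional PDEs: application to option pricing. arXiv:1809.07669.

[6] A. Friedman. Classes of solutions of linear systems of partial differential equations of parabolic type. *Duke Math. J.* 24, 1957.

[7] Z. Fu and Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

[8] M. Germain, M. Laurière, H. Pham and X. Warin. DeepSets and their derivative networks for solving symmetric PDEs. arXiv:2103.00838.

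[9] L. Gonon. Random feature neural networks learn Black–Scholes type PDEs without curse of dimensionality. *J. Mach. Learn. Res.* 24, 2023.

[10] P. Grohs, F. Hornung, A. Jentzen and P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations. arXiv:1809.02362.

[11] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

[12] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[13] G.-B. Huang, Q.-Y. Zhu and C.-K. Siew. Extreme learning machine: theory and applications. *Neurocomputing* 70, 2006.

[14] N. V. Krylov and M. V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. *Math. USSR Izv.* 16, 1981.

[15] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

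[16] Y. Lu, T. Mao, J. Xu and Y. Yang. On the dimension-free approximation of deep neural networks for symmetric Korobov functions. arXiv:2511.12398.

[17] M. A. Mehmood and L. Gonon. Random neural network expressivity for non-linear partial differential equations. arXiv:2605.25057.

[18] H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8, 1996.

[19] P. Ming and H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401.

[20] A. Neufeld and P. Schmocker. Universal approximation property of Banach space-valued random feature models including random neural networks. arXiv:2312.08410.

[21] M. Weimar. The complexity of linear tensor product problems in (anti-)symmetric Hilbert spaces. arXiv:1111.0057.

[22] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. *Advances in Neural Information Processing Systems* 30, 2017.

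[23] Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.
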